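# Learning the Noise: A Diffusion Limit and the Exact Risk of Graphical Forecast Combinations under One Common Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Seregina propose removing the common part of forecast errors before fitting a graphical model. We determine what happens when it is not removed. The setting is a Gaussian one-factor model with positive loadings and independent idiosyncratic errors. There are $T$ observations on $p$ forecasters, $T^{1/2+c}\le p\le T^C$, and the noise-to-loading ratios have a positive Lipschitz density on a compact interval. We study maximum likelihood under nonnegative partial correlations, a constraint that is true in this model, with a penalty between zero and an explicit multiple of $\sqrt{\log p/T}$. This includes the weighted Graphical Lasso itself when the common error is dominant and the penalty is not too small. The fitted graph links forecasters with nearly equal ratios, its rescaled quadratic form converges to that of a diffusion, and the fitted covariance has arbitrarily many diverging eigenvalues. When idiosyncratic variances are equal, the out-of-sample risk of the combined forecast is, to leading order, $K_1\sqrt{\ell}/p+K_2^2\ell/T$, with $\ell=\log(p^2/T)$ and explicit constants. The correctly constrained maximum likelihood estimator is then worse by an unbounded factor than the Factor Graphical Lasso. If $\limsup p/T<1$, it is also worse by an unbounded factor than the sample covariance matrix.

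## 1. Introduction

The optimal weights for combining forecasts depend on the precision matrix of the forecast errors (Bates and Granger, 1969). With many forecasters this matrix must be regularized, and graphical models are a natural tool. Lee and Seregina (2020) point out a difficulty: forecasters share mistakes, and a shared mistake makes the precision matrix dense. They therefore extract factors first and fit a graph to the residuals. Their theorems concern this Factor Graphical Model. Their evidence that it improves on a graphical model without factors is numerical.

Density alone does not settle the comparison. A one-factor model with positive loadings has nonnegative partial correlations. Under that constraint, known as MTP$_2$, the Gaussian maximum likelihood estimator exists in any dimension and needs no tuning (Slawski and Hein, 2015; Lauritzen et al., 2019). Soloff et al. (2020) prove that it is minimax optimal in symmetrized Stein loss without any sparsity assumption. Agrawal et al. (2022) recommend it for minimum variance weights, with the one-factor model as a leading motivation. One might therefore expect a graphical model to absorb the common error unaided.

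Existing negative results do not decide the matter. Heinävaara et al. (2016) show that $\ell_1$ methods can select the wrong graph in sparse models with nearly collinear variables. Soloff et al. (2020) show that the MTP$_2$ estimator is spectrally inconsistent when the variables are independent, and suggest that dense covariance matrices may be more favorable. Chandrasekaran et al. (2012) change the estimator to account for latent variables. We know of no earlier description of the high-dimensional limit of the MTP$_2$ estimator in a factor model, or of the risk of its weights.

We give both, for one factor, independent Gaussian idiosyncratic errors, and the heterogeneous forecasters and growth rates specified in Section 5.1. There are three contributions.

First, we identify the fitted model. Every entry of the precision matrix is estimated consistently, but the graph is selected by sampling noise. Its edges join forecasters whose noise-to-loading ratios differ by about $(\log p)^{-1/2}$, and the fitted precision matrix acts as a second-order differential operator in that ratio.

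Second, we compute the out-of-sample Mean Squared Forecast Error (MSFE). The estimator loses the part of the attainable precision that comes from comparing forecasters with different ratios. When idiosyncratic variances are equal, or total variances are equal, this is all of it, and the MSFE relative to the oracle diverges. We find the rate and the constants.

Third, in those two cases we prove the ranking proposed by Lee and Seregina, for the penalties specified in Corollary 1. For the unpenalized estimator we also show that the exponent in $p\approx T^{1/2}$ is the exact boundary between efficiency and unbounded inefficiency. Jagannathan and Ma (2003) explained why a wrong constraint can reduce risk. Here a correct constraint increases it without bound.

Several ideas in the proof have precedents. Expanding a covariance matrix in walks is the device of Malioutov et al. (2006). The thresholded form of our approximation is that of quadratically regularized optimal transport (Lorenz et al., 2021). Its mean is close to a Gaussian kernel scaled as in Sinkhorn (1964), and diffusion limits of such kernels appear in Marshall and Coifman (2019). The main new step is Lemma 5, which ties the likelihood estimator to this approximation with polynomially small error.

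Section 2 defines the graphical estimators, Section 3 the model, and Section 4 the factor-based competitor. Section 5 states the results, Section 6 concludes, and Section 7 contains the proofs.

**Notation.** The vector of ones is $\iota$. For a symmetric matrix $A$, the eigenvalues are $\Lambda_1(A)\ge\Lambda_2(A)\ge\cdots$. The operator, Frobenius and entrywise maximum norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. We write $a_\pm=\max(\pm a,0)$, and $\varphi$ for the standard normal density. Positive constants $c,C$ may change between lines.

## 2. Graphical Estimators for Forecast Errors

Let $e_t\in\mathbb R^p$, $t=1,\dots,T$, be the forecast errors, and let $S=T^{-1}\sum_te_te_t'$.

### 2.1 Graphical Lasso

The weighted Graphical Lasso (Friedman et al., 2008; Janková and van de Geer, 2018), denoted $\widehat\Theta^{\rm GL}_\lambda$, minimizes
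$$
\operatorname{tr}(S\Omega)-\log\det\Omega+\lambda\sum_{i\ne j}\sqrt{S_{ii}S_{jj}}\,|\Omega_{ij}| \tag{2.1}
$$
over positive definite $\Omega$.

### 2.2 Sign-Constrained Likelihood

Let $\widehat\Theta_\lambda$ minimize (2.1) under the further restriction $\Omega_{ij}\le0$ for $i\ne j$. Thus $\widehat\Theta_0$ is the MTP$_2$ maximum likelihood estimator. We state the main results for $\widehat\Theta_\lambda$. Theorem 3 gives conditions under which it equals $\widehat\Theta^{\rm GL}_\lambda$.

## 3. A One-Factor Model for Forecast Errors

The errors follow
$$
e_{it}=b_if_t+\sigma_i\varepsilon_{it},\qquad \Sigma=bb'+\operatorname{diag}(\sigma_i^2),\qquad \Theta=\Sigma^{-1}, \tag{3.1}
$$
with $b_i>0$. We call $x_i=\sigma_i/b_i$ the *noise ratio* of forecaster $i$. For $i\ne j$,
$$
-b_ib_j\Theta_{ij}=\frac{x_i^{-2}x_j^{-2}}{1+\sum_kx_k^{-2}}. \tag{3.2}
$$
So the sign constraint is true, and the true graph is complete with product weights.

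An estimator $\widehat\Theta$ gives the weights $\widehat w=\widehat\Theta\iota/\iota'\widehat\Theta\iota$. Their out-of-sample risk is
$$
\operatorname{MSFE}(\widehat\Theta)=\widehat w'\Sigma\widehat w=\sum_i\sigma_i^2\widehat w_i^2+(b'\widehat w)^2. \tag{3.3}
$$
The oracle value is $\operatorname{MSFE}(\Theta)=1/\iota'\Theta\iota$. For independent Gaussian observations and $p<T$, the weights based on $S^{-1}$ are least squares coefficients on $p-1$ regressors (see Kempf and Memmel, 2006). The usual prediction error formula gives, for fixed $\Sigma$,
$$
\mathbb E\operatorname{MSFE}(S^{-1})=\frac{T-1}{T-p}\operatorname{MSFE}(\Theta). \tag{3.4}
$$

## 4. The Factor Graphical Lasso

Let $\widehat b$ be the leading eigenvector of $S$, scaled so that $\|\widehat b\|_2^2=\Lambda_1(S)$. Apply the weighted Graphical Lasso with penalty $\lambda_F$ to $S-\widehat b\widehat b'$, and call the result $\widehat\Theta_\varepsilon$. The one-factor version of the estimator of Lee and Seregina (2020) is
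$$
\widehat\Theta^{\rm FGL}=(\widehat b\widehat b'+\widehat\Theta_\varepsilon^{-1})^{-1}.
$$

## 5. Asymptotic Properties

All limits are as $T\to\infty$. The relevant scales are
$$
\ell=\log(p^2/T),\qquad \tau=\sqrt{\ell/T}.
$$
Up to logarithmic factors, $\sqrt T$ of a forecaster's idiosyncratic sample correlations exceed $\tau$ by chance. These chance correlations will supply the edges.

### 5.1 Assumptions

**(A.1)** The variables $f_t$ and $\varepsilon_{it}$ are independent $N(0,1)$.

**(A.2)** The pairs $(b_i,\sigma_i)$ are independent of these shocks. They are drawn independently from a fixed law on a compact subset of $(0,\infty)^2$, under which $b_i$ is not constant. The ratio $x_i$ takes values in $I=[\underline x,\bar x]$ and has a density $\rho$ that is positive and Lipschitz on $I$. The function $\gamma(x)=\mathbb E[1/b_i\mid x_i=x]$ belongs to $C^2(I)$.

**(B.1)** $T^{1/2+c_0}\le p\le T^{C_0}$ for some constants $c_0,C_0>0$.

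**(B.2)** The penalty $\lambda\ge0$ is deterministic, and $\lambda/\tau\to\kappa\in[0,\,1+\bar x^{-2})$.

For example, (A.2) holds if $\sigma_i$ is constant and $b_i$ is uniform on a compact subinterval of $(0,\infty)$, however short.

By the law of large numbers, $\iota'\Theta\iota/p\to a$ in probability, where $a=\min_t\mathbb E[x_i^{-2}(1/b_i-t)^2]>0$. This precision splits into a part within noise ratios and a part between them:
$$
a=a_W+a_B,\qquad a_W=\mathbb E\big[x_i^{-2}\operatorname{Var}(1/b_i\mid x_i)\big],\qquad a_B=\min_t\mathbb E\big[x_i^{-2}(\gamma(x_i)-t)^2\big].
$$
If $\sigma_i\equiv\sigma$, then $a_W=0$ and $\gamma(x)=x/\sigma$. If $b_i^2+\sigma_i^2\equiv d^2$, then $a_W=0$ and $\gamma(x)=\sqrt{1+x^2}/d$.

### 5.2 The Fitted Model

Define
$$
\omega(x)=\Big(1-\frac{\kappa x^2}{1+x^2}\Big)^{-1},\qquad \mathcal E(\psi_1,\psi_2)=\int_I\psi_1'\psi_2'\,\omega\rho\,dx .
$$
Let $0=\nu_0<\nu_1\le\cdots$ be the Neumann eigenvalues
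$$
\nu_k=\inf_{V\subset C^2(I),\ \dim V=k+1}\ \max_{0\ne\psi\in V}\frac{\mathcal E(\psi,\psi)}{\mathbb E[b_i^2\psi(x_i)^2]}.
$$

**Theorem 1.** *Assume (A.1)–(A.2) and (B.1)–(B.2), and write $\widehat\Theta=\widehat\Theta_\lambda$.*

*(i) $\|\widehat\Theta-\Theta\|_{\max}+\|\widehat\Theta^{-1}-\Sigma\|_{\max}=O_P(\tau)$.*

*(ii) For bounded Lipschitz $\Phi$, with $N$ standard normal and independent of $x_1$,*
$$
\frac1p\sum_{i\ne j}b_ib_j|\widehat\Theta_{ij}|\,\Phi\big(x_i,\sqrt\ell\,(x_j-x_i)\big)\xrightarrow{P}\mathbb E\Big[x_1^{-2}\,\Phi\big(x_1,\,x_1\sqrt{\omega(x_1)}\,N\big)\Big].
$$

*(iii) For $\psi_1,\psi_2\in C^2(I)$,*
$$
\frac{2\ell}{p}\sum_{i,j}b_i\psi_1(x_i)\,\widehat\Theta_{ij}\,b_j\psi_2(x_j)\xrightarrow{P}\mathcal E(\psi_1,\psi_2).
$$

*(iv) For every fixed $k\ge1$, $\Lambda_{k+1}(\widehat\Theta^{-1})\ge(2/\nu_k-o_P(1))\,\ell$. Consequently $\|\widehat\Theta-\Theta\|_2\ge c$ with probability tending to one.*

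In the true graph (3.2), the two ends of an edge are asymptotically independent. By (ii), in the fitted graph they have almost the same noise ratio. By (iv), the fitted covariance has arbitrarily many diverging eigenvalues, although $\Sigma$ has only one.

### 5.3 Combination Weights and MSFE

The risk involves one universal constant. Lemma 3 shows that exactly one positive function $\chi_*$ on $[0,\infty)$ satisfies $\log\chi_*\in L^2\cap L^\infty$ and
$$
\chi_*(z)\int_0^\infty\varphi(z-s)\chi_*(s)\,ds=1\qquad(z\ge0). \tag{5.1}
$$
It also shows that $\mathfrak c=\int_0^\infty(\chi_*'/\chi_*)^2\,dz$ is positive and finite.

**Theorem 2.** *Assume (A.1)–(A.2) and (B.1)–(B.2), and let $\widehat w$ be the weights of $\widehat\Theta_\lambda$.*

*(i) If $a_W=0$, then $p\ell^{-1/2}\sum_i\sigma_i^2\widehat w_i^2\xrightarrow{P}K_1$ and $b'\widehat w/\tau\xrightarrow{P}K_2$, where*
$$
K_1=\frac{4\mathfrak c}{\mathcal E(\gamma,\gamma)^2}\sum_{x\in\{\underline x,\bar x\}}x\,\omega(x)^{3/2}\rho(x)\gamma'(x)^2,\qquad
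K_2=\frac{\kappa-1}{\mathcal E(\gamma,\gamma)}\int_Ix\gamma'\omega\rho\,dx .
$$
*Hence*
$$
\operatorname{MSFE}(\widehat\Theta_\lambda)=(K_1+o_P(1))\frac{\sqrt\ell}{p}+(K_2^2+o_P(1))\frac{\ell}{T}.
$$

*(ii) If $a_W>0$, then $\operatorname{MSFE}(\widehat\Theta_\lambda)=\dfrac{1+o_P(1)}{p\,a_W}+O_P(1/T)$.*

In case (ii) with $p=o(T)$, the risk relative to the oracle tends to $1+a_B/a_W$. For the MTP$_2$ estimator with $\sigma_i\equiv\sigma$, case (i) becomes
$$
\operatorname{MSFE}(\widehat\Theta_0)=(1+o_P(1))\,\sigma^2\Big\{4\mathfrak c\big[\underline x\rho(\underline x)+\bar x\rho(\bar x)\big]\frac{\sqrt\ell}{p}+(\mathbb Ex_1)^2\frac\ell T\Big\}.
$$
Theorem 1(iii) explains the first term. In this example it gives, for $\psi\in C^2(I)$,
$$
\sum_i\widehat w_i\psi(x_i)\xrightarrow{P}\bar x\rho(\bar x)\psi(\bar x)-\underline x\rho(\underline x)\psi(\underline x)-\int_Ix\rho'\psi\,dx .
$$
The limiting weights have atoms at the two ends of $I$, and elsewhere they follow the slope of the density of forecasters. The second term in the risk is common error that the combination fails to cancel.

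**Theorem 3.** *Assume (A.1)–(A.2).*

*(i) Under (B.1)–(B.2), if $\bar x\le1$ and $\lambda\ge5\bar x^2\sqrt{\log p/T}$, then $\widehat\Theta^{\rm GL}_\lambda=\widehat\Theta_\lambda$ with probability tending to one. Theorems 1 and 2 then hold for the Graphical Lasso.*

*(ii) Under (B.1), if $\lambda_F\ge3\sqrt{\log p/T}$, then $\operatorname{MSFE}(\widehat\Theta^{\rm FGL})=\dfrac{1+o_P(1)}{pa}+O_P(1/T)$.*

*(iii) If $p\to\infty$ and $p^2\log p=o(T)$, then $\widehat\Theta_0=S^{-1}$ with probability tending to one, and $\operatorname{MSFE}(\widehat\Theta_0)/\operatorname{MSFE}(\Theta)\xrightarrow{P}1$.*

The range in (i) is wide when common mistakes dominate. If $p=T$ and the factor explains at least 90% of each error variance, it includes $\lambda=C\sqrt{\log p/T}$ for every $C\in[5/9,10)$.

**Corollary 1.** *Assume (A.1)–(A.2) and (B.1)–(B.2), and let either $\sigma_i$ or $b_i^2+\sigma_i^2$ be constant. If $\kappa\ne1$ or $p=O(T)$, then*
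$$
\operatorname{MSFE}(\widehat\Theta_\lambda)/\operatorname{MSFE}(\widehat\Theta^{\rm FGL})\xrightarrow{P}\infty
$$
*for $\lambda_F$ as in Theorem 3(ii). If $\limsup p/T<1$, then also $\operatorname{MSFE}(\widehat\Theta_\lambda)/\operatorname{MSFE}(S^{-1})\xrightarrow{P}\infty$. Both statements hold for $\widehat\Theta^{\rm GL}_\lambda$ under the conditions of Theorem 3(i).*

Indeed, $\gamma'>0$ in both cases, so $K_1>0$, and $K_2\ne0$ unless $\kappa=1$. The corollary follows from Theorems 2 and 3 together with (3.3) and (3.4).

## 6. Conclusions

In the model studied here, a graphical estimator reproduces the common error by linking forecasters whose idiosyncratic errors happen to be correlated in the sample. Each entry is accurate, but the links are arranged in a way that distorts the combination weights. Extracting the factor first avoids this distortion.

The results have limits. They cover one factor, independent Gaussian idiosyncratic errors, and deterministic penalties satisfying (B.2). The $\sqrt\ell/p$ term relies on a density that is positive at the ends of its support. The losses grow logarithmically, so they are compatible with good performance in moderate samples. Several factors and data-driven penalties are not treated.

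## 7. Appendix

We first reduce the problem and prove five lemmas. Assumptions (B.1)–(B.2) are in force wherever the statement being proved assumes them.

**Conventions.** In the proofs we redefine $\ell$ as the solution of $\ell+3\log\ell=\log(p^2/T)$, and put $\tau=\sqrt{\ell/T}$ and $\kappa=\lambda/\tau$. This changes $\ell$ and $\tau$ by factors $1+o(1)$ and $\kappa$ by $o(1)$, so the theorems are unaffected. We have $\ell\asymp\log p\asymp\log T$.

The symbol $\delta$ denotes a bound $T^{-c}$, where $c>0$ may decrease between lines. By (B.1), $\tau\le\delta$, and $\ell^k\le p\tau\delta$ for every fixed $k$ and large $T$.

**Reduction.** Rotate $\mathbb R^T$ so that the factor path $f$ lies on the first axis. Then
$$
S_{ij}=\tilde b_i\tilde b_j+\tilde\sigma_i\tilde\sigma_jr_{ij},\qquad
\tilde b_i=\frac{b_i\|f\|_2+\sigma_i\eta_i}{\sqrt T},\qquad r_{ij}=\xi_i'\xi_j .
$$
Here $\eta_i\sim N(0,1)$, $T\tilde\sigma_i^2/\sigma_i^2\sim\chi^2_{T-1}$, and $\xi_i$ is uniform on the unit sphere of $\mathbb R^{T-1}$. These variables are mutually independent, and independent of $f$ and the $(b_i,\sigma_i)$.

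For $i\ne j$ and $t\ge0$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$
\Pr(r_{ij}>t)\le e^{-(T-1)t^2/2}. \tag{7.1}
$$
So with probability tending to one, uniformly in the indices,
$$
\tilde b_i/b_i=1+O(\tau),\qquad\tilde\sigma_i/\sigma_i=1+O(\tau),\qquad|r_{ij}|\le\sqrt{5\log p/T}\quad(i\ne j). \tag{7.2}
$$

Put $\tilde x_i=\tilde\sigma_i/\tilde b_i$, $u(x)=\sqrt{1+x^2}$ and $\tilde u_i=u(\tilde x_i)$. The matrix $L=(\tilde b_i\tilde b_j\widehat\Theta_{\lambda,ij})$ minimizes $\operatorname{tr}(AL)-\log\det L$ under the sign constraint, where
$$
A_{ii}=\tilde u_i^2,\qquad A_{ij}=1+\tilde x_i\tilde x_jr_{ij}-\lambda\tilde u_i\tilde u_j=1+O(\tau)\quad(i\ne j).
$$
Raising all off-diagonal entries of $A$ to $1+C\tau$ gives a positive definite matrix and can only lower the objective. Hence the minimizer exists, and it is unique by strict convexity. With $W=L^{-1}$, the optimality conditions are
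$$
W_{ii}=A_{ii},\qquad W_{ij}\ge A_{ij},\qquad W_{ij}=A_{ij}\ \text{ if }L_{ij}<0. \tag{7.3}
$$
Define
$$
D=\operatorname{diag}(L),\quad\Pi=D-L,\quad P=D^{-1}\Pi,\quad X=D^{-1}\Pi D^{-1},\quad H=PWP'.
$$
The matrices $\Pi,P,X$ are entrywise nonnegative with zero diagonal.

**Lemma 1.** *On the event (7.2), uniformly in $i\ne j$,*
$$
W_{ij}=1+O(\tau),\quad P_{ij}=O(\tau),\quad\sum_kP_{ik}=1+O(\tau),\quad L_{ii}=x_i^{-2}+O(\tau),
$$
*and $X_{ij}=(A_{ij}-H_{ij})_+$.*

*Proof.* From $LW=I$ we get
$$
PW=WP'=W-D^{-1},\qquad H=W-D^{-1}-X. \tag{7.4}
$$
With (7.3), this proves the formula for $X$.

Let $s_j=\sum_kP_{jk}$. It is positive, since otherwise $W_{ij}=0<A_{ij}$ for $i\ne j$. Put $\bar u_j=\sum_kP_{jk}\tilde u_k/s_j$ and $\mu=\max_{i\ne k}\tilde x_i\tilde x_k|r_{ik}|$. By (7.3) and (7.4),
$$
H_{jj}=\sum_kP_{jk}A_{jk}\le s_j(1-\lambda\tilde u_j\bar u_j+\mu),\qquad
H_{jj}=\sum_{k,l}P_{jk}P_{jl}W_{kl}\ge s_j^2(1-\lambda\bar u_j^2-\mu).
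$$
Squaring the first bound and dividing by the second gives
$$
H_{jj}\le1+\lambda(\bar u_j^2-2\tilde u_j\bar u_j)+3\mu+O(\tau^2). \tag{7.5}
$$
If $L_{ij}=0$, then $A_{ij}\le W_{ij}=H_{ij}\le\max_kH_{kk}$, because $H$ is positive semidefinite. Otherwise $W_{ij}=A_{ij}$. Hence $W_{ij}=1+O(\tau)$.

For $i\ne j$, the identity $(PW)_{ji}=W_{ji}$ now reads
$$
s_j(1+O(\tau))+P_{ji}\tilde x_i^2=1+O(\tau).
$$
Thus $s_j\le1+O(\tau)$. Choosing $i$ with $P_{ji}\le s_j/(p-1)=O(\tau)$ gives $s_j=1+O(\tau)$. The same identity then gives $P_{ji}=O(\tau)$ for every $i$. Finally, $1/L_{jj}=\tilde u_j^2-\sum_kP_{jk}A_{jk}=x_j^2+O(\tau)$. ∎

In particular, $L$ has bounded absolute row sums and $\|L\iota\|_\infty=O(\tau)$.

We will approximate $X$ by replacing $H$ with a rank-one matrix. Define
$$
v(x)=x^2\omega(x),\quad z(x)=\sqrt\ell\int_{\underline x}^xv^{-1/2},\quad z_i=z(x_i),\quad Z=z(\bar x)\asymp\sqrt\ell,\quad n_i=p\rho(x_i)\sqrt{v(x_i)/\ell}.
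$$
Thus $n_i$ is the expected number of forecasters per unit of $z$ near $z_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality and integration by parts, with probability tending to one,
$$
\Big|\sum_j\frac{F(z_j)}{n_j}-\int_0^ZF\Big|\le p^{-1/3}\big(\|F\|_\infty+\operatorname{TV}(F)\big) \tag{7.6}
$$
for all $F$ of bounded variation. Divide $[0,Z]$ into *cells* with lengths in $[1,2]$. Each contains $\asymp p/\sqrt\ell$ of the $z_i$. Write $\mathcal K_Z\chi(z)=\int_0^Z\varphi(z-s)\chi(s)\,ds$.

For a vector $h$ that does not depend on the directions $\xi_i$, define matrices with zero diagonal by
$$
X^\circ_{ij}=(A_{ij}-h_ih_j)_+=\tilde x_i\tilde x_j(r_{ij}-t_{ij})_+,\qquad\bar X=\mathbb E_\xi X^\circ,\qquad\bar P_{ij}=\bar X_{ij}/x_j^2,
$$
where $t_{ij}=(h_ih_j-1+\lambda\tilde u_i\tilde u_j)/(\tilde x_i\tilde x_j)$ and $\mathbb E_\xi$ integrates over the directions only.

**Lemma 2.** *Suppose (7.6) and the first two bounds in (7.2) hold. For large $T$ there are such a vector $h$ and a function $\chi_Z$ on $[0,Z]$, with $c\le\chi_Z\le C$ and $|\chi_Z'|\le C$, such that:*

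*(a) $h_i=1+\frac\tau2\{(1-\kappa)x_i^2-\kappa\}+O(\tau/\ell)$ and $t_{ij}\ge\tau(1-C/\ell)$;*

*(b) $\sum_j\bar P_{ij}=1$ for all $i$;*

*(c) $n_j\bar P_{ij}=\chi_Z(z_i)\chi_Z(z_j)\varphi(z_i-z_j)+O\big(\ell^{-1/2}e^{-c(z_i-z_j)^2}\big)$ for $i\ne j$;*

*(d) $\chi_Z\,\mathcal K_Z\chi_Z=1+O(1/Z)$ on $[0,Z]$.*

*Proof.* The density of $r_{12}$ is proportional to $(1-r^2)^{(T-4)/2}$. Up to any fixed multiple of $\tau$, it equals the $N(0,1/T)$ density times $1+O(T\tau^4)$. Bounding the remaining tail by (7.1), we get for $\tau/2\le t\le C\tau$
$$
\Psi(t):=\mathbb E(r_{12}-t)_+=(1+O(1/\ell))\frac{\varphi(t\sqrt T)}{T^{3/2}t^2}. \tag{7.7}
$$
By the choice of $\ell$, $\Psi(\tau)=(1+O(1/\ell))\varphi(0)\sqrt\ell/p$.

Fix $M>1$. For $\chi\in[1/M,M]^p$, define $\theta_i$ and $h_i$ by
$$
e^{-\theta_i}=\chi_i\big(\rho(x_i)\sqrt{v(x_i)}\big)^{-1/2},\qquad h_i=1+\frac\tau2\{x_i^2-\kappa u(x_i)^2\}+\frac{\tau x_i^2\theta_i}{\ell}.
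$$
Then $t_{ij}=\tau(1+\Delta_{ij}/\ell)$, where
$$
\Delta_{ij}=\ell\,\frac{(x_i-x_j)^2-\kappa(u(x_i)-u(x_j))^2}{2x_ix_j}+\theta_i\frac{x_i}{x_j}+\theta_j\frac{x_j}{x_i}+O(\ell\tau).
$$
Put $d=z_i-z_j$. By (B.2), $\kappa\max_I(u')^2$ stays below one by a fixed margin. This and Taylor's formula give
$$
cd^2-C_M\le\Delta_{ij}\le Cd^2+C_M,\qquad\Delta_{ij}=\frac{d^2}2+\theta_i+\theta_j+O_M\Big(\frac{1+|d|^3}{\sqrt\ell}\Big).
$$
This proves (a). By (7.7),
$$
\Psi(t_{ij})/\Psi(\tau)=(1+O(1/\ell))(1+\Delta_{ij}/\ell)^{-2}\exp\{-\Delta_{ij}-\Delta_{ij}^2/(2\ell)\}.
$$
The ratios $x_i/x_j$ and $n_i/n_j$ are $1+O(|d|/\sqrt\ell)$. Therefore
$$
n_j\bar P_{ij}=\chi_i\chi_j\varphi(d)+O_M(\ell^{-1/2}e^{-cd^2}). \tag{7.8}
$$

Let $G(z)=\sum_j\varphi(z-z_j)\chi_j/n_j$. Then $\sum_j\bar P_{ij}=\chi_iG(z_i)(1+O_M(\ell^{-1/2}))$. Consider the continuous map that sends each $\chi_i$ to $\chi_i/\sum_j\bar P_{ij}$, clipped to $[1/M,M]$. By Brouwer's theorem it has a fixed point. At that point $\chi_i$ is the clipped value of $(1+o(1))/G(z_i)$.

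We bound the fixed point by constants that do not depend on $M$. For a cell $J$, let $g_J=\sum_{z_j\in J}\chi_j/n_j$. On $J$ we have $G\ge\varphi(2)g_J$, so $\chi_i\le\max(1,C/g_J)$. Summing over the cell gives $g_J\le3\max(1,C/g_J)$, hence $g_J\le C$. It follows in turn that $G\le C$, that $\chi_i\ge c$, that $G\ge c$, and that $\chi_i\le C$. For a sufficiently large fixed $M$ the clipping is therefore inactive, which proves (b).

Set $\chi_Z=1/G$. It has a bounded derivative, and $\chi_i=\chi_Z(z_i)+O(\ell^{-1/2})$. Now (7.8) gives (c), and (7.6) gives $G=\mathcal K_Z\chi_Z+O(\ell^{-1/2})$, which is (d). ∎

The mean step of $\bar P$ is described by
$$
m_Z(z)=\chi_Z(z)\int_0^Z(s-z)\varphi(s-z)\chi_Z(s)\,ds,
$$
which is bounded and Lipschitz uniformly in $Z$.

**Lemma 3.** *Equation (5.1) has a unique positive solution with $\log\chi_*\in L^2\cap L^\infty$, and $0<\mathfrak c<\infty$. Let $m_*=-\chi_*'/\chi_*$. For any functions $\chi_Z$ as in Lemma 2, $\|\chi_Z-1\|_{L^2[0,Z]}\le C$. Moreover, $m_Z-m_*$ and $m_Z(Z-\cdot)+m_*$ tend to zero in $L^2[0,Z/2]$.*

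*Proof.* Let $\chi$ and $\tilde\chi$ be bounded above and away from zero, with $g=\log(\chi/\tilde\chi)\in L^2$. For $1\le Z\le\infty$, symmetrization gives
$$
\int g\,(\chi\mathcal K_Z\chi-\tilde\chi\mathcal K_Z\tilde\chi)\ge c\iint\varphi(z-s)(g(z)+g(s))^2\ge c\int g^2.
$$
The first step uses $t(e^t-1)\ge ct^2$ for bounded $t$. The second uses positive definiteness of $\varphi$ and $\mathcal K_Z1\ge c$. Hence
$$
\|\chi-\tilde\chi\|_{L^2}\le C\|\chi\mathcal K_Z\chi-\tilde\chi\mathcal K_Z\tilde\chi\|_{L^2}. \tag{7.9}
$$
Taking $\tilde\chi=1$ gives $\|\chi_Z-1\|_{L^2}\le C$. By the Arzelà–Ascoli theorem, a subsequence of $\chi_Z$ converges locally uniformly to a solution $\chi_*$ with $\log\chi_*\in L^2\cap L^\infty$. Uniqueness follows from (7.9).

Differentiating (5.1) gives
$$
m_*(z)=\chi_*(z)\int_0^\infty(s-z)\varphi(s-z)\chi_*(s)\,ds .
$$
This lies in $L^2$, because $\chi_*-1\in L^2$ and $\int_0^\infty(s-z)\varphi(s-z)\,ds=\varphi(z)$. No constant solves (5.1), so $\mathfrak c>0$.

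Now take $\tilde\chi(z)=\chi_*(\min(z,Z-z))$ on $[0,Z]$, and zero beyond $Z$. The difference $\tilde\chi-\chi_*$ is bounded, vanishes on $[0,Z/2]$, and tends to zero in $L^2[Z/2,3Z/4]$. Its convolutions with $\varphi(s)$ and $s\varphi(s)$ therefore tend to zero in $L^2[0,Z/2]$. By symmetry, $\|\tilde\chi\mathcal K_Z\tilde\chi-1\|_{L^2[0,Z]}\to0$. Lemma 2(d) and (7.9) give $\|\chi_Z-\tilde\chi\|_{L^2[0,Z]}\to0$. The claims about $m_Z$ follow from Young's convolution inequality. ∎

**Lemma 4.** *With probability tending to one, $\|X^\circ\|_{\max}\le C\tau$,*
$$
\max_i\Big|\sum_jX^\circ_{ij}/x_j^2-1\Big|\le\delta,\qquad\|X^\circ-\bar X\|_2\le\delta,
$$
*and the set $\mathcal N=\{(i,j):i\ne j,\ A_{ij}-h_ih_j>-\tau/\ell\}$ has at most $p\ell^3/\tau$ elements.*

*Proof.* Condition on everything except the directions. Let $\bar r=5\sqrt{\log p/T}$ and $Y_{ij}=X^\circ_{ij}1\{|r_{ij}|\le\bar r\}\in[0,C\tau]$. By (7.1), $Y=X^\circ$ with probability $1-O(p^{-10})$, and $|\mathbb EY_{ij}-\bar X_{ij}|\le Cp^{-12}$. By Lemma 2, $\mathbb EY_{ij}\le C\sqrt\ell/p$.

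Given $\xi_i$, the entries in row $i$ of $Y$ are independent, and their laws do not depend on $\xi_i$. Their variances sum to $O(\tau)$. Bernstein's inequality bounds the deviations of all the weighted row sums by $C\sqrt{\tau\log p}$, with probability $1-O(p^{-10})$. With Lemma 2(b), this proves the row bound. It also shows that the largest squared column norm of $Y-\mathbb EY$ has expectation $O(\tau)$.

A matrix with zero diagonal is four times the average of its restrictions to $J\times J^c$ over all subsets $J$. So it suffices to bound the expected norm of one such block of $Y-\mathbb EY$. Condition on $(\xi_i)_{i\in J}$. We may assume their mutual inner products are at most $\bar r$ in absolute value, since the opposite event contributes $O(p^{-9})$. The columns $y_j$, $j\notin J$, are then independent and centered.

For distinct $i,k\in J$ with $r_{ik}=q$, the conditional density of $(r_{ij},r_{kj})$ at $(r,s)$ is
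$$
\frac{T-3}{2\pi\sqrt{1-q^2}}\Big(1-\frac{r^2+s^2-2qrs}{1-q^2}\Big)^{(T-5)/2}.
$$
For $|q|,|r|,|s|\le\bar r$, this equals the product of its marginals times $1+O(T\tau^3)=1+O(\ell\tau)$. Hence
$$
|\operatorname{Cov}(Y_{ij},Y_{kj})|\le C\ell^2\tau/p^2,\qquad\operatorname{Var}(Y_{ij})\le C\tau\sqrt\ell/p,
$$
and so $\|\sum_j\mathbb Ey_jy_j'\|_2\le C\ell^2\tau$. For independent random vectors in dimension at most $p$, Tropp (2016, Theorem 5.1) gives
$$
\mathbb E\Big\|\sum_jy_jy_j'\Big\|_2\le2\Big\|\sum_j\mathbb Ey_jy_j'\Big\|_2+C\log p\ \mathbb E\max_j\|y_j\|_2^2 .
$$
Thus $\mathbb E\|Y-\mathbb EY\|_2\le C\ell\sqrt\tau$.

Finally, a pair in $\mathcal N$ has $r_{ij}>\tau(1-C/\ell)$. By (7.1), $\mathbb E|\mathcal N|\le Cp^2e^{-\ell/2}=Cp\ell^2/\tau$. Markov's inequality completes the proof. ∎

Let $\bar L=\operatorname{diag}(x_i^{-2})(I-\bar P)$. It is symmetric, and $\bar L\iota=0$.

**Lemma 5.** *On the events of the preceding lemmas:*

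*(a) $\sum_{i,j}|X_{ij}-X^\circ_{ij}|\le p\delta$;*

*(b) $\|(L-\bar L)y\|_2^2\le p\delta$ whenever $\|y\|_\infty\le1$;*

*(c) $\|Lh\|_1\le p\tau\delta$.*

*Proof. Step 1: separating short walks.* Iterating (7.4) gives
$$
H=U+R,\qquad U=(P^2+P^3)D^{-1},\qquad R=P^4W=P^2W(P')^2 .
$$
The matrix $U$ is entrywise nonnegative with bounded row sums. Its nuclear norm is at most $C\|P\|_F^2\le Cp\tau$.

The matrix $R$ is positive semidefinite. Put $\hat h_i=\sqrt{R_{ii}}$, so that $R_{ij}\le\hat h_i\hat h_j$. By Lemma 1, the rows of $P^2$ have entries $O(\tau)$ and sums $1+O(\tau)$, so $\hat h_i=1+O(\tau)$. Hence $\zeta=(\hat h-h)/\tau$ has bounded entries, and
$$
\hat h_i\hat h_j-h_ih_j=\tau(\zeta_i+\zeta_j)+O(\tau^2). \tag{7.10}
$$
Since $LR=(P')^4$ and $L$ is positive definite,
$$
\langle\Pi,R\rangle=\hat h'D\hat h-\operatorname{tr}P^4\ge\hat h'\Pi\hat h-\operatorname{tr}P^4.
$$
Also $\langle\Pi,U\rangle=\operatorname{tr}P^3+\operatorname{tr}P^4\ge\operatorname{tr}P^4$. Adding the two bounds cancels the fourth powers:
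$$
\langle\Pi,H\rangle\ge\langle\Pi,\hat h\hat h'\rangle. \tag{7.11}
$$

*Step 2: a monotonicity inequality.* For $i\ne j$, let $\alpha_{ij}=A_{ij}-H_{ij}$ and $\alpha^\circ_{ij}=A_{ij}-h_ih_j$. Their positive parts are $X_{ij}$ and $X^\circ_{ij}$. Put $\Pi^\circ=DX^\circ D$. Expanding $(X_{ij}-X^\circ_{ij})(\alpha_{ij}-\alpha^\circ_{ij})$ gives
$$
\mathcal G:=\sum_{i\ne j}L_{ii}L_{jj}\Big\{(X_{ij}-X^\circ_{ij})^2+X_{ij}(\alpha^\circ_{ij})_-+X^\circ_{ij}(\alpha_{ij})_-\Big\}=\langle\Pi-\Pi^\circ,hh'-H\rangle .
$$
By (7.11),
$$
\mathcal G+\langle\Pi^\circ,\hat h\hat h'-R\rangle\le\langle\Pi-\Pi^\circ,hh'-\hat h\hat h'\rangle+\langle\Pi^\circ,U\rangle .
$$
The symmetric matrices $\Pi$ and $\Pi^\circ$ both have row sums $x_i^{-2}+O(\delta)$. By (7.10), the first term on the right is at most $p\tau\delta$. For the second, Lemma 4 and the bounds on $U$ give
$$
\langle\Pi^\circ,U\rangle\le C\langle X^\circ,U\rangle\le Cp\tau\|X^\circ-\bar X\|_2+Cp\|\bar X\|_{\max}\le p\tau\delta .
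$$
Therefore
$$
\mathcal G+\langle\Pi^\circ,\hat h\hat h'-R\rangle\le p\tau\delta, \tag{7.12}
$$
and every summand on the left is nonnegative.

*Step 3: parts (a) and (b).* By (7.12) and the Cauchy–Schwarz inequality, the sum of $|X_{ij}-X^\circ_{ij}|$ over $\mathcal N$ is at most $(|\mathcal N|p\tau\delta)^{1/2}\le p\delta$. Outside $\mathcal N$ we have $X^\circ_{ij}=0$ and $(\alpha^\circ_{ij})_-\ge\tau/\ell$, so (7.12) bounds the remaining sum by $p\delta$. This proves (a).

Both matrices have bounded row sums, so (a) gives $\|(X-X^\circ)y\|_2^2\le p\delta$ for bounded $y$. Part (b) follows from this, from $\|X^\circ-\bar X\|_2\le\delta$, and from $L_{ii}=x_i^{-2}+O(\tau)$.

*Step 4: $\hat h$ is close to $h$.* Where $X^\circ_{ij}>0$,
$$
\hat h_i\hat h_j-h_ih_j=(\hat h_i\hat h_j-R_{ij})-U_{ij}+(X^\circ_{ij}-X_{ij})+(\alpha_{ij})_- .
$$
Take absolute values, multiply by $X^\circ_{ij}$ and sum. The result is at most $p\tau\delta$, by (7.12), the bound on $\langle X^\circ,U\rangle$, and $\|X^\circ\|_F^2\le Cp\tau$. Since $\zeta$ is bounded, (7.10) gives
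$$
\sum_{i,j}X^\circ_{ij}(\zeta_i+\zeta_j)^2\le p\delta .
$$
The operator norm bound in Lemma 4 lets us replace $X^\circ$ by $\bar X$.

Within a cell, $\bar X_{ij}\ge c\sqrt\ell/p$ by Lemma 2(c). If the cell has $n\asymp p/\sqrt\ell$ points, then over its indices $\sum_{i\ne j}(\zeta_i+\zeta_j)^2\ge(2n-4)\sum_i\zeta_i^2$. Hence $\|\zeta\|_2^2\le p\delta$, and $\|L(\hat h-h)\|_1\le p\tau\delta$.

*Step 5: $\hat h$ is almost a null vector.* Because $R_{ij}\le\hat h_i\hat h_j$,
$$
\hat h_i(L\hat h)_i\le(LR)_{ii}=(P^4)_{ii}.
$$
The right sides are nonnegative, and the left sides sum to $\hat h'L\hat h\ge0$. So $\|L\hat h\|_1\le C\operatorname{tr}P^4$.

The matrix $P$ is similar to $D^{1/2}XD^{1/2}$. The triangle inequality for the Schatten 4-norm gives
$$
\operatorname{tr}P^4\le C\Big(\|X-X^\circ\|_2^2\|X-X^\circ\|_F^2+\|X^\circ-\bar X\|_2^2\|X^\circ-\bar X\|_F^2+\|\bar X\|_F^4\Big)\le p\tau\delta .
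$$
Here we used $\|X-X^\circ\|_2\le C$, (7.12), Lemma 4 and $\|\bar X\|_F^2\le C\ell$. With Step 4, this proves (c). ∎

### 7.1 Proof of Theorem 1

Part (i) follows from Lemma 1, (7.2), and $\Theta=\operatorname{diag}(\sigma_i^{-2})+O(1/p)$ entrywise.

Regard row $i$ of $\bar P$ as a probability law for $z_j-z_i$. By Lemma 2(c), these laws have uniformly Gaussian tails. The function $\chi_Z$ is Lipschitz and $\|\chi_Z-1\|_{L^2}\le C$, so $|\chi_Z-1|$ exceeds any fixed positive number on only boundedly many cells. By (7.6), outside a vanishing fraction of the rows, the law of $z_j-z_i$ therefore converges uniformly to $N(0,1)$, together with its second moment.

For $\psi\in C^2(I)$,
$$
\psi(x_j)-\psi(x_i)=\psi'(x_i)\sqrt{v(x_i)/\ell}\,(z_j-z_i)+O\big((z_j-z_i)^2/\ell\big). \tag{7.13}
$$

For (ii), Lemmas 1 and 5(a) allow us to replace $b_ib_j|\widehat\Theta_{ij}|$ by $X^\circ_{ij}/(x_i^2x_j^2)$. Bernstein's inequality in each row, as in Lemma 4, allows us to replace this by its mean $x_i^{-2}\bar P_{ij}$. The normal limit and (7.13) with $\psi(x)=x$ give the claim.

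For (iii), identify a function with its vector of values at the $x_i$. By (7.2) and Lemma 5(b), the double sum equals $\psi_1'\bar L\psi_2+O(p\delta)$, where the prime denotes transposition. By (7.13),
$$
\frac12\sum_{i,j}\frac{\bar P_{ij}}{x_i^2}\big(\psi_1(x_j)-\psi_1(x_i)\big)\big(\psi_2(x_j)-\psi_2(x_i)\big)=\frac p{2\ell}\big(\mathcal E(\psi_1,\psi_2)+o_P(1)\big). \tag{7.14}
$$
The left side is the bilinear form of $\bar L$, which proves (iii).

For (iv), take a $(k+1)$-dimensional space that nearly attains $\nu_k$. Apply (iii) and the law of large numbers to a basis of this space. The Courant–Fischer formula shows that the $(k+1)$-th smallest eigenvalue of $\widehat\Theta$ is at most $(\nu_k+o_P(1))/(2\ell)$. The second smallest eigenvalue of $\Theta$ is at least $1/\max_i\sigma_i^2$, so Weyl's inequality gives the last claim. ∎

### 7.2 Proof of Theorem 2

Let $y_i=1/\tilde b_i$ and $g_i=\gamma(x_i)$. Then $\widehat w_i=y_i(Ly)_i/y'Ly$, so
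$$
\sum_i\sigma_i^2\widehat w_i^2=(1+O(\tau))\frac{\sum_ix_i^2(Ly)_i^2}{(y'Ly)^2},\qquad\tilde b'\widehat w=\frac{\iota'Ly}{y'Ly}. \tag{7.15}
$$
We first evaluate the two numerators with $g$ in place of $y$.

By Lemma 2, (7.6) and (7.13),
$$
(\bar Lg)_i=-x_i^{-2}\gamma'(x_i)\sqrt{v(x_i)/\ell}\;m_Z(z_i)+O(1/\ell). \tag{7.16}
$$
The remainder has squared Euclidean norm $O(p/\ell^2)=o(p\ell^{-3/2})$. Lemma 5(b) and (7.6) then give
$$
\sum_ix_i^2(Lg)_i^2=\frac p{\ell^{3/2}}\Big\{\int_0^Z\big[x\omega^{3/2}\rho\,(\gamma')^2\big](x(z))\,m_Z(z)^2\,dz+o(1)\Big\},
$$
where $x(z)$ is the inverse of $z(x)$. For fixed $z$, $x(z)\to\underline x$ and $x(Z-z)\to\bar x$. By Lemma 3 and dominated convergence,
$$
\sum_ix_i^2(Lg)_i^2=\frac p{\ell^{3/2}}\Big\{\mathfrak c\sum_{x\in\{\underline x,\bar x\}}x\,\omega(x)^{3/2}\rho(x)\gamma'(x)^2+o_P(1)\Big\}. \tag{7.17}
$$

Next, Lemma 5(b) and (c) give
$$
\iota'Lg=h'Lg-(h-\iota)'Lg=-(h-\iota)'\bar Lg+O(p\tau\delta).
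$$
Insert Lemma 2(a). The constant term is annihilated by $\bar L$. By (7.16), the $O(\tau/\ell)$ term contributes $O(p\tau\ell^{-3/2})$. Applying (7.14) with $\psi_1(x)=x^2/2$ yields
$$
\iota'Lg=\frac{p\tau}{2\ell}\Big\{(\kappa-1)\int_Ix\gamma'\omega\rho\,dx+o_P(1)\Big\}. \tag{7.18}
$$

*Part (i).* Here $y=g+O(\tau)$ entrywise. By Lemma 1, $\|L(y-g)\|_\infty=O(\tau)$ and $\iota'L(y-g)=O(p\tau^2)$. So (7.17) and (7.18) hold for $y$.

By Theorem 1(iii), $y'Ly=\iota'\widehat\Theta\iota=p(\mathcal E(\gamma,\gamma)+o_P(1))/(2\ell)$. The limit $\mathcal E(\gamma,\gamma)$ is positive because $b_i$ is not constant. Substitution in (7.15) gives the limit $K_1$, and $\tilde b'\widehat w/\tau\to K_2$ in probability. Finally,
$$
|(b-\tilde b)'\widehat w|\le\|b-\tilde b\|_2\|\widehat w\|_2=O_P\big(\sqrt{p/T}\cdot\ell^{1/4}p^{-1/2}\big)=o_P(\tau).
$$

*Part (ii).* Write $1/b_i=g_i+d_i$. The matrix $L$ and all the events used above depend only on the noise ratios and the shocks. Given these, the $d_i$ are independent, bounded and centered. By Lemma 1, $(\Pi d)_i$ has conditional variance $O(\tau)$, and $\iota'Ld=O_P(\tau\sqrt p)$. With (7.17),
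$$
\sum_i\big((Ly)_i-x_i^{-2}d_i\big)^2=o_P(p).
$$
Hence both $y'Ly/p$ and $\sum_ix_i^2(Ly)_i^2/p$ tend to $a_W$ in probability.

By (7.15) and (7.18), $\tilde b'\widehat w=O_P(\tau/\ell)=o_P(T^{-1/2})$. The Cauchy–Schwarz inequality gives $(b-\tilde b)'\widehat w=O_P(T^{-1/2})$. The result follows from (3.3). ∎

### 7.3 Proof of Theorem 3

*Part (i).* Given (7.3), the optimality conditions for the unconstrained problem require only that
$$
W_{ij}\le1+\tilde x_i\tilde x_jr_{ij}+\lambda\tilde u_i\tilde u_j\qquad\text{whenever }L_{ij}=0 .
$$
The right side is at least $1-\mu+\lambda$. Since $\bar x\le1$, we have $1\le\bar u_j\le\sqrt2+o(1)$, and so
$$
\bar u_j^2-2\tilde u_j\bar u_j\le2-2\sqrt2+o(1)<-0.82 .
$$
By (7.5), $W_{ij}\le1-0.82\lambda+3\mu+O(\tau^2)$ whenever $L_{ij}=0$. By (7.2), $4\mu\le8.95\,\bar x^2\sqrt{\log p/T}$ for large $T$, whereas $1.82\lambda\ge9.1\,\bar x^2\sqrt{\log p/T}$. The required inequality follows.

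*Part (ii).* Write $S=\tilde b\tilde b'+S_0$ and $\vartheta=1/p+1/T=o(\tau)$. The standard bound on the norm of a Gaussian matrix gives $\|S_0\|_2=O_P(p\vartheta)$. The Weyl and Davis–Kahan inequalities give, after a choice of sign,
$$
\|\widehat b-\tilde b\|_2=O_P(\sqrt p\,\vartheta),\qquad\tilde b'\widehat b/\Lambda_1(S)=1+O_P(\vartheta).
$$
By (7.2), each row of $S_0$ has Euclidean norm $O(1+\sqrt p\,\tau)$. The $r_{ij}$ in a row are independent, symmetric and sub-Gaussian by (7.1), so $\|S_0\tilde b\|_\infty=O_P(1+\sqrt p\,\tau)$. Hence $\|S_0\widehat b\|_\infty=o_P(p\tau)$. The eigenvector equation
$$
\Lambda_1(S)\,\widehat b=(\tilde b'\widehat b)\,\tilde b+S_0\widehat b
$$
now gives $\|\widehat b-\tilde b\|_\infty=o_P(\tau)$.

All residual correlations are therefore at most $(\sqrt5+o_P(1))\sqrt{\log p/T}$ in absolute value. This is below $\lambda_F$ with probability tending to one. On that event $\widehat\Theta_\varepsilon$ is diagonal, with entries $\sigma_i^{-2}+o_P(1)$ uniformly. By the Sherman–Morrison formula,
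$$
\widehat\Theta^{\rm FGL}\iota=\widehat\Theta_\varepsilon(\iota-\widehat t\,\widehat b),\qquad
\widehat t=\frac{\widehat b'\widehat\Theta_\varepsilon\iota}{1+\widehat b'\widehat\Theta_\varepsilon\widehat b}=\widehat b'\widehat\Theta^{\rm FGL}\iota .
$$
Here $\widehat t$ converges in probability to the minimizer in the definition of $a$. The law of large numbers gives $\sum_i\sigma_i^2\widehat w_i^2=(1+o_P(1))/(pa)$ and $\widehat b'\widehat w=O_P(1/p)$. Also $|(b-\widehat b)'\widehat w|\le\|b-\widehat b\|_2\|\widehat w\|_2=O_P(T^{-1/2}+1/p)$. Now apply (3.3).

*Part (iii).* With probability tending to one, $S-\Sigma/2$ is positive semidefinite. In the regression of forecaster $i$'s errors on all the others, the coefficient of forecaster $j$ is $-(S^{-1})_{ij}/(S^{-1})_{ii}$.

Given the regressors, this coefficient is normal with mean $-\Theta_{ij}/\Theta_{ii}\ge c/p$. Its variance is at most $C/T$ whenever the regressors' sample covariance dominates half of their population covariance. So the probability that any coefficient is negative is at most $o(1)+p^2e^{-cT/p^2}\to0$.

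Outside that event, $S^{-1}$ satisfies the sign constraint and equals $\widehat\Theta_0$. The risk ratio for $S^{-1}$ is at least one, and its mean tends to one by (3.4). It therefore tends to one in probability. ∎

## References

Agrawal, R., Roy, U., and Uhler, C. (2022). Covariance matrix estimation under total positivity for portfolio selection. *Journal of Financial Econometrics*, 20(2):367–389.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press.

Bates, J. M. and Granger, C. W. J. (1969). The combination of forecasts. *Operational Research Quarterly*, 20(4):451–468.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40(4):1935–1967.

Friedman, J., Hastie, T., and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9(3):432–441.

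Heinävaara, O., Leppä-aho, J., Corander, J., and Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Jagannathan, R. and Ma, T. (2003). Risk reduction in large portfolios: Why imposing the wrong constraints helps. *Journal of Finance*, 58(4):1651–1683.

Janková, J. and van de Geer, S. (2018). Inference in high-dimensional graphical models. In *Handbook of Graphical Models*, Chapter 14. CRC Press.

Kempf, A. and Memmel, C. (2006). Estimating the global minimum variance portfolio. *Schmalenbach Business Review*, 58:332–348.

Lauritzen, S., Uhler, C., and Zwiernik, P. (2019). Maximum likelihood estimation in Gaussian models under total positivity. *Annals of Statistics*, 47(4):1835–1863.

Lee, T.-H. and Seregina, E. (2020). Learning from forecast errors: A new approach to forecast combinations. arXiv:2011.02077.

Lorenz, D. A., Manns, P., and Meyer, C. (2021). Quadratically regularized optimal transport. *Applied Mathematics and Optimization*, 83:1919–1949.

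Malioutov, D. M., Johnson, J. K., and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7:2031–2064.

Marshall, N. F. and Coifman, R. R. (2019). Manifold learning with bi-stochastic kernels. *IMA Journal of Applied Mathematics*, 84(3):455–482.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35(2):876–879.

Slawski, M. and Hein, M. (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications*, 473:145–179.

Soloff, J. A., Guntuboyina, A., and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, pages 173–202. Birkhäuser.
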